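\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The optimal size of rational approximations to ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nodes a rational neural network needs to approximate a ReLU network to high accuracy. For a ReLU network with $d$ inputs, width $k$, and $M\geq2$ layers, the known bounds at accuracy $\epsilon$ are $\cO(kM\log\log(M/\epsilon))$ and $\Omega(\log\log(1/\epsilon))$. We prove that, as $\epsilon\to0$, the worst-case size is $\Theta(\min(d,k)\log\log(1/\epsilon))$ with absolute constants. The leading term therefore does not depend on the depth, nor on the width once $k\geq d$. The upper bound is uniform in the weights and extends to all continuous piecewise linear functions. The lower bound allows arbitrary real weights and skip connections.
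\end{abstract}

\section{Introduction}

A common way to compare two activation functions is to ask how large a network built from one of them must be to approximate a network built from the other. The usual answer comes from substitution: one approximates a single activation function and places a copy of the approximation at every node. The cost of accuracy is then paid once per node.

For rational activation functions and $\relu(x)=\max(x,0)$, this comparison was initiated by Telgarsky~\cite{Tel}, who relied on Newman's approximation of $|x|$~\cite{New}. Boull\'e, Nakatsukasa, and Townsend~\cite{BNT} composed Zolotarev functions to show that one ReLU costs $\Theta(\log\log(1/\epsilon))$ rational nodes. The second part of their main theorem~\cite[Theorem~3]{BNT} concludes that a normalized ReLU network with $M$ layers of at most $k$ nodes is within $\epsilon$ of a rational network of size
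\begin{equation}\label{eq_old}
\cO(kM\log\log(M/\epsilon)).
\end{equation}
Tang and Townsend~\cite{TT} recently carried the substitution argument over to smooth activation functions, obtaining size $\cO(kM\log^3\log(1/\epsilon))$ for GELU networks. To our knowledge, \eqref{eq_old} has remained the best bound for ReLU networks, and the only lower bound that grows as $\epsilon\to0$ is the one for a single node. This leaves a gap of a factor $kM$.

We close this gap up to an absolute constant. Let $d$ be the number of inputs and $n=\min(d,k)$. In Section~\ref{sec_theory}, we construct a rational network of size
\[
\cO(n\log\log(1/\epsilon))+(k+1)^{\cO(n^3M)},
\]
and we show that $(n/(2\log3)-o(1))\log\log(1/\epsilon)$ nodes can be necessary. The second term above is large, but it depends neither on $\epsilon$ nor on the weights. We also derive a bound that is never worse than~\eqref{eq_old} and that, at any fixed width, improves on it by an unbounded factor as $M\to\infty$, uniformly in $\epsilon$. The approximation of rational networks by ReLU networks, which is the other part of~\cite[Theorem~3]{BNT}, is not considered here.

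\section{Rational neural networks}\label{sec_model}

A rational network is a layered network in which each node computes $F(a^\top u+b)$. Here, $u$ is the output of the previous layer and $F=P/Q$ is a real rational function of type at most $(3,2)$, meaning that $\deg P\leq3$ and $\deg Q\leq2$. The weights and the function $F$ may vary from node to node, and no denominator may vanish for inputs in the domain. The outputs are affine functions of the last layer. As in~\eqref{eq_old}, the size is the number of nodes.

Our constructions use only the activation functions $t$, $t^2$, and $1/t$, the last one at positive arguments. Since $4uv=(u+v)^2-(u-v)^2$, a product or a quotient costs $\cO(1)$ nodes. These three functions are the limits as $\lambda\to0^+$ of
\[
\frac{t+\lambda t^3}{1+\lambda^2t^2},\qquad \frac{t^2+\lambda t^3}{1+\lambda^2t^2},\qquad \frac{t+\lambda t^3}{\lambda^2+t^2},
\]
uniformly on compact subsets of their domains. Hence all our upper bounds on approximation also hold with activation functions of exact type $(3,2)$ that have no real poles.

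We write $\cN(d,k,M)$ for the class in~\cite[Theorem~3]{BNT}. It consists of the ReLU networks $f:[-1,1]^d\to[-1,1]$ with $M$ layers and at most $k$ nodes per layer, whose nodes compute $\relu(a^\top u+b)$ with $\|a\|_1+|b|\leq1$.

Doubly logarithmic costs are familiar for a single function of one variable. Gawlik and Nakatsukasa~\cite{GN} obtain them for $p$th roots, and Bshouty et al.~\cite{BMST} prove a lower bound of this order for the square root on computation trees. Our question is when this cost can be shared between many functions.

\section{Theoretical results on the size of rational networks}\label{sec_theory}

We assume throughout that $0<\epsilon\leq1/16$, so that $\log\log(1/\epsilon)>1$. The constants in $\cO$, $\Omega$, and $\Theta$ are absolute, while $c_n$ and $C_n$ denote positive constants that depend only on $n$. In the bracket notation of~\cite{BNT}, we prove that for fixed $d$, $k$, and $M\geq2$, and all sufficiently small $\epsilon$,
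\[
\text{Rational }[\Omega(n\log\log(1/\epsilon))]\leq\cN(d,k,M)\leq\text{Rational }[\cO(n\log\log(1/\epsilon))],
\]
where $n=\min(d,k)$. The size on the right suffices for every network in the class, and the size on the left is necessary for one of them. All proofs are in the Supplementary Material.

\subsection{Approximation of piecewise linear functions by rational networks}\label{sec_upper}

Evaluating a piecewise linear function amounts to finding the signs of many affine functions. A rational network meets two expensive tasks here. It must bring numbers as small as $\epsilon$ to a moderate size, and it must turn a rough decision into one that is accurate to within $\epsilon$. We show that in $n$ variables each task has to be performed only $\cO(n)$ times.

In the next two lemmas, $h_1,\ldots,h_m$ are affine functions bounded in absolute value by $1$ on $[-1,1]^n$, and the list includes $1,x_1,\ldots,x_n$. We let $0<\eta\leq1/16$ and set
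\[
\nu=n+1,\qquad B=(2m\nu)^\nu.
\]
The first lemma says that, up to constants from a fixed list, the numbers $|h_i(x)|$ have only $\nu$ orders of magnitude.

\begin{lemma}\label{lem_scales}
There are a set $\Gamma$ of at most $B^2$ positive numbers and a rational network $\sigma:[-1,1]^n\to(0,\infty)^\nu$ with the following property. Whenever $|h_i(x)|\geq\eta$, there exist $j\leq\nu$ and $\gamma\in\Gamma$ such that
\[
\frac1{8B^2}\leq\frac{\sigma_j(x)|h_i(x)|}{\gamma}\leq8B^2.
\]
The network has size $\cO(\nu\log\log(1/\eta))+B^{\cO(1)}$ and depth $\cO(\log\log(1/\eta)+\log B)$.
\end{lemma}

The second lemma stores all the signs in $8\nu$ numbers, with a margin that does not depend on $\eta$.

\begin{lemma}\label{lem_sketch}
There are a number $\delta\in[B^{-\cO(1)},1]$, a set $\cP\subset[-1,1]^n$ of at most $B^{\cO(\nu)}$ points, and a rational network $y:[-1,1]^n\to[1,3]^{8\nu}$ obeying the size and depth bounds of Lemma~\ref{lem_scales}, such that
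\[
\rho(x,p)=\sum_{l=1}^{8\nu}|\log y_l(x)-\log y_l(p)|
\]
has the following properties for every $x\in[-1,1]^n$:
\begin{enumerate}
\item Some $p\in\cP$ satisfies $\rho(x,p)\leq\delta$.
\item If $p\in\cP$ and $\rho(x,p)<2\delta$, then $h_i(x)h_i(p)>0$ for all $i$ with $|h_i(x)|\geq\eta$.
\end{enumerate}
\end{lemma}

Once the $8\nu$ numbers $y_l(x)$ have been raised to a power $N$ by repeated squaring, each weight $e^{-N\rho(x,p)}$ is available, up to a factor $2^{8\nu}$, with $\cO(\nu)$ further nodes. We use these weights to average the affine pieces, in the manner of Shepard's interpolation~\cite{She}.

\begin{proposition}\label{prop_pl}
Let $q\geq n+1$ and let $\ell_1,\ldots,\ell_q$ be affine functions bounded in absolute value by $1$ on $[-1,1]^n$. Let $f:[-1,1]^n\to\R$ be continuous, with $f(x)\in\{\ell_1(x),\ldots,\ell_q(x)\}$ for every $x$. Then there is a rational network $R$ of size
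\[
\cO(n\log\log(1/\epsilon))+q^{\cO(n^2)}
\]
and depth $\cO(\log\log(1/\epsilon)+n\log q)$ such that $\|f-R\|_\infty\leq\epsilon$. The same bounds hold for the simultaneous approximation of up to $q$ such functions with pieces from the same list.
\end{proposition}

No separation between the pieces or their breakpoints is assumed.

\subsection{Approximation of sums of ReLU functions by rational networks}\label{sec_lower}

The cost cannot be shared between independent inputs. We show this for
\begin{equation}\label{eq_hard}
f_n(x)=\frac1n\sum_{i=1}^n\relu(-x_i),\qquad x\in[-1,1]^n.
\end{equation}

\begin{proposition}\label{prop_lower}
Every rational network $R$ with $\|f_n-R\|_\infty\leq\epsilon$ has size at least
\begin{equation}\label{eq_lower}
\frac{n}{2\log3}\log\log(1/\epsilon)-\frac{n}{\log3}\log\log\log(1/\epsilon)-C_n.
\end{equation}
This remains true if every node, and the output, may use all inputs and all earlier nodes.
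\end{proposition}

The lower bound in~\cite{BNT} compares the size of $R$ with its degree as a rational function. That argument cannot produce the factor $n$, because $f_n$ has approximations of degree $\cO(n\log(1/\epsilon)^2)$. We use instead the degree of the algebraic variety traced out by all the nodes, as in Strassen's degree bound for exact computation~\cite{Str}. The difficulty is that $R$ is known only approximately and only at real points. We show that this information forces a fixed amount of complex Monge--Amp\`ere mass near each of about $\log(1/\epsilon)^{n/2}$ points of the variety, whereas a network of size $s$ allows a total mass of only about $3^s$.

\subsection{Approximation of ReLU networks by rational networks}\label{sec_main}

Propositions~\ref{prop_pl} and~\ref{prop_lower} lead to our main theorem.

\begin{theorem}\label{th_main}
Let $d,k,M\geq1$, $n=\min(d,k)$, and $0<\epsilon\leq1/16$.
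\begin{enumerate}
\item For every $f\in\cN(d,k,M)$, there is a rational network $R:[-1,1]^d\to[-1,1]$ of size
\[
\cO(n\log\log(1/\epsilon))+(k+1)^{\cO(n^3M)}
\]
and depth $\cO(\log\log(1/\epsilon)+n^2M\log(k+1))$ such that $\|f-R\|_\infty\leq\epsilon$.
\item If $M\geq2$, there is an $f\in\cN(d,k,M)$, independent of $\epsilon$, such that every rational network $R$ with $\|f-R\|_\infty\leq\epsilon$ has size at least~\eqref{eq_lower}.
\end{enumerate}
\end{theorem}

Thus the coefficient $kM$ in~\eqref{eq_old} can be lowered to $\min(d,k)$ and no further. Substitution is asymptotically optimal for networks of bounded depth with $d\geq k$, and in general it loses a factor of order $kM/\min(d,k)$. Substitution also gives depth $\cO(M\log\log(M/\epsilon))$, while in Theorem~\ref{th_main} the contributions of $M$ and $\epsilon$ to the depth are added. The normalization of the weights does not affect the leading term: if the pieces of an arbitrary ReLU network $f$ are bounded by $H\geq1$, one applies Proposition~\ref{prop_pl} to $f/H$ with tolerance $\epsilon/H$.

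When $M$ is large compared with the accuracy, it is better to apply Proposition~\ref{prop_pl} to blocks of layers.

\begin{corollary}\label{cor_blocks}
Let $L_M=\log\log(M/\epsilon)$. Every $f\in\cN(d,k,M)$ is within $\epsilon$ of a rational network $R:[-1,1]^d\to[-1,1]$ of size
\[
\cO\left(kL_M+kML_M\min\left\{1,\frac{k^3}{\log L_M}\right\}\right).
\]
\end{corollary}

\section{Conclusions}

At high accuracy, the cost of replacing a ReLU network by a rational network is governed by the number of independent inputs. Each of them costs $\Theta(\log\log(1/\epsilon))$ nodes in the worst case, and the rest of the architecture contributes an additive term. These results concern expressivity only: our construction uses very large weights, and we make no claim about its numerical stability or about training.

Two questions remain. We have not determined the absolute constant in the leading term. We also do not know whether the additive term in Theorem~\ref{th_main} can be made polynomial in $k$ and $M$.

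\appendix
\section{Supplementary Material}

\subsection{Deferred proofs of Section~\ref{sec_upper}}

In all the constructions, the input $x$ is carried through the network by $n$ identity nodes per layer. This is included in the size bounds.

The first proof uses the scaled Newton iteration for the square root~\cite{Nin}. Its analysis uses Gram--Schmidt orthogonalization with pivoting~\cite{BG}, which the network itself does not perform.

\begin{proof}[Proof of Lemma~\ref{lem_scales}]
Write $h_i(x)=a_i^\top(x,1)$ with $a_i\in\R^\nu$. Then $\|a_i\|_2\leq\|a_i\|_1\leq1$, and the $a_i$ include the standard basis. Set $\omega_i=(h_i^2+\eta^2)^{1/2}$ and $v_i=a_i/\omega_i$. For $1\leq j\leq\nu$, define
\[
D_j(x)=\sum_{I\subset\{1,\ldots,m\},\ |I|=j}G_I\prod_{i\in I}\frac1{h_i(x)^2+\eta^2},
\]
where $G_I\in[0,1]$ is the Gram determinant of $(a_i)_{i\in I}$. All the $D_j$ are computed with $B^{\cO(1)}$ nodes in $\cO(\nu)$ layers. Since $2^{-\nu}\leq D_j\leq(m/\eta^2)^\nu$, we have $|\log D_j|\leq T:=\nu\log(m/\eta^2)$.

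If $S/\sqrt{D_j}\in[1/K,K]$, then
\[
S'=\frac{S+D_j/S}{2\sqrt K}\quad\text{satisfies}\quad \frac{S'}{\sqrt{D_j}}\in[1/\sqrt K,\sqrt K].
\]
Start from $S=1$ and $K=e^{T/2}$. After $\lceil\log_2T\rceil$ steps we obtain $S_j$ with $S_j/\sqrt{D_j}\in[1/2,2]$. Put $S_0=1$ and $\sigma_j=S_j/S_{j-1}$. The $\nu$ iterations run in parallel with width $\cO(\nu)$, and $\log T=\cO(\log\log(1/\eta)+\log B)$. This gives the size and depth bounds.

Now fix $x$. For $j=1,\ldots,\nu$, choose $i_j$ to maximize the distance from $v_{i_j}$ to the span of $v_{i_1},\ldots,v_{i_{j-1}}$, and call this distance $\pi_j$. Then $\pi_1\geq\cdots\geq\pi_\nu>0$. In the orthonormal basis obtained from $v_{i_1},\ldots,v_{i_\nu}$, the $j$th coordinate of every $v_i$ is at most $\pi_j$ in absolute value. In this basis, every $j\times j$ minor of the matrix with rows $v_i$ is therefore at most $j!\,\pi_1\cdots\pi_j$ in absolute value, and one of them is $\pm\pi_1\cdots\pi_j$. By the Cauchy--Binet formula, $D_j$ is the sum of the squares of these minors, of which there are at most $(2m)^\nu$. Hence $1\leq\sqrt{D_j}/(\pi_1\cdots\pi_j)\leq B$, and
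\begin{equation}\label{eq_pivot}
\frac1{4B}\leq\frac{\sigma_j}{\pi_j}\leq4B.
\end{equation}

Suppose that $|h_i(x)|\geq\eta$, so that $1/2\leq|h_i|/\omega_i\leq1$. Write $v_i=\sum_jc_jv_{i_j}$. Cramer's rule and the bound on the minors give $|c_j|\leq\nu!\leq B$. Taking the inner product with $(x,1)$ gives $\sum_j|c_j|\geq1/2$. So some $j$ satisfies $1/(2\nu)\leq|c_j|\leq B$.

Let $\alpha_j$ be the distance from $a_{i_j}$ to the span of $a_{i_1},\ldots,a_{i_{j-1}}$, and let $\beta_j$ be the $j$th coefficient of $a_i$ in the basis $a_{i_1},\ldots,a_{i_\nu}$. Then $\pi_j=\alpha_j/\omega_{i_j}$ and $c_j=\beta_j\omega_{i_j}/\omega_i$. With $\gamma=\alpha_j|\beta_j|>0$, we obtain from~\eqref{eq_pivot} that
\[
\frac{\sigma_j|h_i|}{\gamma}=\frac{\sigma_j}{\pi_j}\cdot\frac{|h_i|}{\omega_i}\cdot\frac1{|c_j|}\in\left[\frac1{8B^2},8\nu B\right].
\]
The number $\gamma$ depends on $x$ only through the indices $i,j,i_1,\ldots,i_\nu$. It therefore belongs to a fixed set $\Gamma$ with at most $\nu m^{\nu+1}\leq B^2$ elements.
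\end{proof}

The next proof applies a random projection to a net, in the spirit of~\cite{JL}. We use the following form of the Oleinik--Petrovskii--Milnor--Thom--Warren bound~\cite[Theorem~6.2.1]{Mat}: if $b\geq a\geq2$, then $b$ real polynomials of degree at most $D$ in $a$ variables realize at most $(50Db/a)^a$ sign vectors in $\{-,0,+\}^b$.

\begin{proof}[Proof of Lemma~\ref{lem_sketch}]
Let $\phi(t)=t/(1+t^2)$, and let $\Phi(x)\in[-1/2,1/2]^J$ have the coordinates
\[
\phi(\sigma_j(x)h_i(x)/\gamma),\qquad i\leq m,\quad j\leq\nu,\quad\gamma\in\Gamma.
\]
Here, $2\nu\leq J\leq B^3$. Each coordinate has the sign of the corresponding $h_i(x)$. If $|h_i(x)|\geq\eta$, then by Lemma~\ref{lem_scales} one of the coordinates with index $i$ has absolute value at least $\kappa:=1/(16B^2)$. Consequently,
\begin{equation}\label{eq_sign}
\|\Phi(x)-\Phi(p)\|_\infty<\kappa\ \text{ and }\ |h_i(x)|\geq\eta\quad\Longrightarrow\quad h_i(x)h_i(p)>0.
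\end{equation}

Let $0<\mu\leq1$. The position of $\Phi(x)$ relative to the grid $\mu\Z^J$ is determined by the signs of $t-l\mu(1+t^2)$, where $t=\sigma_jh_i/\gamma$ and $l$ is an integer with $|l|\leq1/\mu$. These are at most $3J/\mu$ polynomials of degree at most $4$ in the $2\nu-1$ variables $(x,\sigma)$. Choose one point of the cube for each sign vector that occurs. This gives a set $\cP$ with
\[
|\cP|\leq(C_0J/\mu)^{2\nu},
\]
where $C_0\geq1$ is absolute, such that every $\Phi(x)$ is within $\mu$ of $\Phi(\cP)$ in the maximum norm. We take
\[
\delta=\frac{\kappa^2}{3200\,C_0\nu J^3},\qquad \mu=\frac{\delta}{8\nu}.
\]
Then $\delta\geq B^{-\cO(1)}$, $|\cP|\leq B^{\cO(\nu)}$, and $\mu\leq\kappa/2$.

Draw $g_1,\ldots,g_{8\nu}$ independently and uniformly from $[-1,1]^J$, and set $y_l=2+g_l^\top\Phi/J\in[1,3]$. Computing $y$ from $(x,\sigma)$ takes $B^{\cO(1)}$ nodes in $\cO(1)$ layers. For all $x,p$,
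\begin{equation}\label{eq_rho}
\tfrac13\|y(x)-y(p)\|_\infty\leq\rho(x,p)\leq8\nu\|\Phi(x)-\Phi(p)\|_\infty.
\end{equation}
Consider $p,p'\in\cP$ with $\|\Phi(p)-\Phi(p')\|_\infty\geq\kappa/2$. Conditionally on all but one suitable coordinate of $g_l$, the difference $y_l(p)-y_l(p')$ is uniform on an interval of length at least $\kappa/J$. Thus $\|y(p)-y(p')\|_\infty\leq9\delta$ has probability at most $(18\delta J/\kappa)^{8\nu}$. The probability that this happens for some such pair is at most
\[
\left(\frac{8\nu C_0J}{\delta}\cdot\frac{324\,\delta^2J^2}{\kappa^2}\right)^{4\nu}<1.
\]
Fix the $g_l$ so that it happens for none. By~\eqref{eq_rho}, every such pair has $\rho(p,p')>3\delta$.

Given $x$, choose $p'\in\cP$ with $\|\Phi(x)-\Phi(p')\|_\infty\leq\mu$. Then $\rho(x,p')\leq\delta$, which is the first property. If $p\in\cP$ and $\rho(x,p)<2\delta$, then $\rho(p,p')<3\delta$, so $\|\Phi(p)-\Phi(p')\|_\infty<\kappa/2$. Therefore $\|\Phi(x)-\Phi(p)\|_\infty<\kappa$, and the second property follows from~\eqref{eq_sign}.
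\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_pl}]
We start with a fact that underlies the max-min representation of piecewise linear functions~\cite{Ovc}: for any $p,x$ in the cube, there is an index $j$ with
\begin{equation}\label{eq_chord}
\ell_j(p)\geq f(p),\qquad\ell_j(x)\leq f(x).
\end{equation}
To see this, restrict $f$ and the $\ell_j$ to the segment from $p$ to $x$, and subtract the chord of $f$. The resulting piecewise linear function vanishes at both ends. If its first piece has nonpositive slope, take that piece. Otherwise, take the piece that arrives at its next zero. In both cases the piece has nonpositive slope and vanishes somewhere on the segment, which gives~\eqref{eq_chord}.

Apply Lemma~\ref{lem_sketch} with $\eta=\epsilon/4$ to the list formed by $1,x_1,\ldots,x_n$ and all the functions $(\ell_i-\ell_j)/2$. Then $m\leq2q^2$ and $B=q^{\cO(n)}$. For each $p\in\cP$, choose a piece $\ell^p$ with $\ell^p(p)=f(p)$.

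Suppose that $\rho(x,p)<2\delta$, and take $j$ as in~\eqref{eq_chord}. The function $h=(\ell_j-\ell^p)/2$ satisfies $h(p)\geq0$, so $h(x)>-\eta$ by Lemma~\ref{lem_sketch}. Hence $f(x)\geq\ell_j(x)\geq\ell^p(x)-2\eta$. The same argument applies to $-f$, and we conclude that
\begin{equation}\label{eq_near}
\rho(x,p)<2\delta\quad\Longrightarrow\quad|f(x)-\ell^p(x)|\leq\epsilon/2.
\end{equation}

Let $N$ be the least power of two with $N\delta\geq\log(2^{8\nu+2}|\cP|/\epsilon)$, and define
\[
w_p(x)=\prod_{l=1}^{8\nu}\phi\left(\frac{y_l(x)^N}{y_l(p)^N}\right),\qquad R(x)=\frac{\sum_{p\in\cP}w_p(x)\ell^p(x)}{\sum_{p\in\cP}w_p(x)}.
\]
Since $e^{-|t|}/2\leq\phi(e^t)\leq e^{-|t|}$, we have $2^{-8\nu}e^{-N\rho(x,p)}\leq w_p(x)\leq e^{-N\rho(x,p)}$. By Lemma~\ref{lem_sketch}, the denominator of $R$ is at least $2^{-8\nu}e^{-N\delta}$. The points $p$ with $\rho(x,p)\geq2\delta$ thus carry at most a fraction $|\cP|2^{8\nu}e^{-N\delta}\leq\epsilon/4$ of the total weight. Using $|f-\ell^p|\leq2$ for these points and~\eqref{eq_near} for the others, we find that $|f(x)-R(x)|\leq\epsilon$.

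The powers $y_l(x)^N$ are computed once, with width $\cO(\nu)$ and depth $\log_2N=\cO(\log\log(1/\epsilon)+\log B)$. The numbers $y_l(p)^{-N}$ are weights of the network. Forming all the $w_p$ and $R$ then takes $\cO(\nu)$ layers and $B^{\cO(\nu)}=q^{\cO(n^2)}$ nodes. Adding the cost of $y$ gives the stated bounds. The $w_p$ depend only on the list of pieces, so each further output costs $\cO(|\cP|)$ nodes.
\end{proof}

\subsection{Deferred proofs of Section~\ref{sec_lower}}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the open unit ball of $\C^n$, and $dd^c=(\iu/\pi)\partial\bar\partial$. We abbreviate plurisubharmonic to psh, and we use four standard results.
\begin{enumerate}
\item[(F1)] Let $V$ be the zero set of a nonzero entire function on $\C^n$, and suppose that $V\neq\emptyset$. Then $\C^n\setminus V$ is pseudoconvex. Hence, for the distance defined by any complex norm, $-\log\dist(\cdot,V)$ is continuous and psh on $\C^n\setminus V$~\cite[Section~2.6]{Hor}.
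\item[(F2)] For a continuous psh function $g$ on an $n$-dimensional complex manifold, $(dd^cg)^n$ is a positive measure. It is defined locally, is invariant under holomorphic changes of coordinates, and is unchanged when a pluriharmonic function is added to $g$. If $g,\varphi$ are psh in a ball, continuous on its closure, and $g\geq\varphi$ on its boundary, then $\int_{\{g<\varphi\}}(dd^c\varphi)^n\leq\int_{\{g<\varphi\}}(dd^cg)^n$~\cite{BT}.
\item[(F3)] The degree of an affine variety is at most the product of the degrees of a system of equations defining it~\cite{Hei}. If $X$ is a smooth irreducible affine variety of dimension $n$ and $\lambda(Z)=\frac12\log(1+|Z|^2)$, then $\int_X(dd^c\lambda)^n=\deg X$~\cite{GH}.
\item[(F4)] There is an absolute $\theta_0\in(0,1)$ such that every holomorphic function $g$ on the unit disk that omits $\pm\iu$ and has $|g(0)|\leq1$ satisfies $|g(\zeta)|<2$ for $|\zeta|\leq\theta_0$. This follows from Schottky's theorem and Cauchy's estimate.
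\end{enumerate}

Let $\Lambda=\log(1/\epsilon)$ and $r=\sqrt\Lambda$. By increasing $C_n$ in~\eqref{eq_lower}, we may assume that $\epsilon$ is small in terms of $n$. Let $R$ be a network of size $s$ with $\|f_n-R\|_\infty\leq\epsilon$. List its nodes as
\[
u_j=P_j(t_j)/Q_j(t_j),\qquad1\leq j\leq s,
\]
where $P_j,Q_j$ are coprime and $t_j$ is affine in $x,u_1,\ldots,u_{j-1}$. We append the node $u_{s+1}=1/(1+t_{s+1}^2)$ with $t_{s+1}=R/\epsilon$, and we allow $x$ to be complex.

There is a polynomial $\Delta$ of degree at most $D:=3^{s+1}$ such that all the nodes are defined at $x$ exactly when $\Delta(x)\neq0$. Indeed, start from $\Delta_0=1$, and suppose that $1,x_1,\ldots,x_n,u_1,\ldots,u_{j-1}$ have numerators of degree at most $3^{j-1}$ over a common denominator $\Delta_{j-1}$. Then $\Delta_{j-1}^2Q_j(t_j)$ and $\Delta_{j-1}^3P_j(t_j)$ are polynomials, and the induction continues with $\Delta_j=\Delta_{j-1}\cdot\Delta_{j-1}^2Q_j(t_j)$. Take $\Delta=\Delta_{s+1}$.

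We work in the logarithmic coordinates $x=e^z=(e^{z_1},\ldots,e^{z_n})$ and set
\[
V=\{z\in\C^n:\Delta(e^z)=0\},\qquad W=\C^n\setminus V.
\]
The function $R(e^z)/\epsilon$ is holomorphic on $W$ and omits $\pm\iu$. It is not constant, so $V\neq\emptyset$ by Picard's theorem. For $z\in W$, let
\[
Z(z)=(e^z,e^{-z},u_1,\ldots,u_{s+1}).
\]
The image $X$ of this map is the variety defined by $x_ix_i'=1$ for $i\leq n$ and $u_jQ_j(t_j)=P_j(t_j)$ for $j\leq s+1$, because coprimality forces $Q_j(t_j)\neq0$ at every solution. Thus $X$ is closed, smooth, and irreducible, it is biholomorphic to $W/(2\pi\iu\Z^n)$, and $\deg X\leq2^nD$.

We first bound the total mass of a psh function in terms of its growth, and show that $-\log\dist(\cdot,V)$ grows slowly.

\begin{lemma}\label{lem_growth}
In the following statements, $C$ may depend on the network in any way.
\begin{enumerate}
\item If $v$ is continuous and psh on $X$, and $v\leq\beta\log(1+|Z|)+C$ with $\beta>0$, then $\int_X(dd^cv)^n\leq(2\beta)^nD$.
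\item There is a $C$ such that $-\log\dist(z,V)\leq(4s+5)\log(1+|Z(z)|)+C$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\beta'>\beta$ and let $Y\subset X$ be compact. For large $C'$, the function $\max(v,\beta'\lambda-C')$ equals $v$ near $Y$. It equals $\beta'\lambda-C'$ outside a compact subset of $X$, since $X$ is closed. By Stokes' theorem and (F3), its total mass is $(\beta')^n\deg X$. This bounds the mass of $v$ on $Y$. Now let $Y$ exhaust $X$ and $\beta'\to\beta$.

2. There are polynomials $a_j,b_j$ of degrees at most $1$ and $2$ with $a_jP_j+b_jQ_j=1$. On $X$ we have $1/Q_j(t_j)=a_j(t_j)u_j+b_j(t_j)$. The derivative of the $j$th activation function at $t_j$, which is $(P_j'(t_j)-u_jQ_j'(t_j))/Q_j(t_j)$, is therefore a polynomial of degree at most $4$ in $Z$. By the chain rule and induction, $\partial u_j/\partial z_i$ is a polynomial of degree at most $4j+1$ in $Z$.

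Along any unit-speed segment in $W$, we thus have $|Z'|\leq C(1+|Z|)^{4s+5}$. On a segment starting from $z$, the quantity $1+|Z|$ cannot double within distance $c(1+|Z(z)|)^{-(4s+5)}$, where $c>0$ does not depend on $z$. Since $X$ is closed, a segment along which $Z$ stays bounded cannot end at a point of $V$. Hence $\dist(z,V)$ is at least this distance.
\end{proof}

Next, we find many well-separated real points that are not too close to $V$.

\begin{lemma}\label{lem_points}
Let $\delta=1/(12nD^2)$. There is a set $\cP\subset[-\Lambda/2,0]^n$ of at least $(r/10)^n$ points, at mutual distances at least $3r$, such that $p+\delta\B\subset W$ for all $p\in\cP$.
\end{lemma}

\begin{proof}
Let $g$ range over the grid $\{-\Lambda/2+4rj:j=0,\ldots,\lfloor r/10\rfloor\}^n$. For each $g$, let $\xi$ maximize $|\hat\Delta|$ on $[1,3]^n$, where $\hat\Delta(\xi)=\Delta(e^{g_1}\xi_1,\ldots,e^{g_n}\xi_n)$, and set $p_i=g_i+\log\xi_i$. For small $\epsilon$, these points have the required location, number, and separation.

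Markov's inequality, applied one variable at a time, gives $|\partial^\alpha\hat\Delta(\xi)|\leq D^{2|\alpha|}|\hat\Delta(\xi)|$ for every multi-index $\alpha$, and $\hat\Delta(\xi)\neq0$. For $y\in\delta\B$, let $w_i=\xi_i(e^{y_i}-1)$, so that $\|w\|_1\leq6n\delta$. Taylor's formula gives
\[
|\hat\Delta(\xi+w)-\hat\Delta(\xi)|\leq(e^{D^2\|w\|_1}-1)|\hat\Delta(\xi)|\leq(e^{1/2}-1)|\hat\Delta(\xi)|.
\]
Therefore $\Delta(e^{p+y})=\hat\Delta(\xi+w)\neq0$.
\end{proof}

For each $p\in\cP$, choose a complex $n\times n$ matrix $T_p$ that maximizes $|\det T_p|$ subject to
\[
\|T_p\|_2\leq r,\qquad p+T_p\B\subset W.
\]
The matrix $\delta I$ is admissible, and the admissible matrices with $|\det T|\geq\delta^n$ form a compact set. So the maximum exists, and the singular values of $T_p$ lie in $[\delta^nr^{1-n},r]$. Define
\[
v_p(z)=\max\Big\{0,\ -\log\min_{z'\in V}|T_p^{-1}(z-z')|\Big\},\qquad z\in W.
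\]
This function is $2\pi\iu\Z^n$-periodic, and it is continuous and psh by (F1). The bounds on the singular values imply that
\begin{equation}\label{eq_K}
|v_p-v_{p'}|\leq K:=n\log(r/\delta)\quad\text{on }W,\qquad p,p'\in\cP.
\end{equation}
We also set
\[
A=2n^{2n+1},\qquad\theta=\min\{\theta_0,1/(4A)\},\qquad U_p=p+\theta T_p\B.
\]
The next lemma is where the approximation property of $R$ enters.

\begin{lemma}\label{lem_inject}
The map $z\mapsto Z(z)$ is injective on each $U_p$, and the images of the $U_p$ are disjoint.
\end{lemma}

\begin{proof}
On $U_p$ we have $|\re z-p|<r$, so the images are disjoint. If injectivity fails on $U_p$, there is a nonzero $a\in\Z^n$ with $|T_p^{-1}a|<\theta/\pi$. After dividing by the greatest common divisor of its entries, we may assume that $a$ has an odd entry. The function
\[
g(\zeta)=R\big(e^{p+\zeta\pi a/\theta}\big)/\epsilon
\]
is holomorphic on the unit disk and omits $\pm\iu$. The point $e^p$ lies in $[\sqrt\epsilon,1]^n$, where $f_n=0$, so $|g(0)|\leq1$. The point $e^{p+\iu\pi a}$ lies in $[-1,1]^n$ and has a coordinate that is at most $-\sqrt\epsilon$. Thus $g(\iu\theta)\geq1/(n\sqrt\epsilon)-1\geq2$ for small $\epsilon$, which contradicts (F4).
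\end{proof}

We now show that each $U_p$ carries a fixed amount of mass. The first step is a complex version of John's argument on the contact points of an extremal ellipsoid~\cite{Joh}.

\begin{lemma}\label{lem_mass}
For every $p\in\cP$,
\[
\int_{U_p}\big(dd^c(v_p+A|z-p|^2/r^2)\big)^n\geq c_n.
\]
\end{lemma}

\begin{proof}
Write $T=T_p$ and use the coordinates $z=p+Tw$. The closed set
\[
E=\{w:p+Tw\in V\ \text{ or }\ |Tw|\geq r\}
\]
is disjoint from $\B$, and $\B$ has maximal volume among the complex ellipsoids centered at $0$ that avoid $E$. Let $S=E\cap\partial\B$.

We claim that for each unit vector $e$, some $y\in S$ has $|\langle e,y\rangle|^2\geq1/n$. Otherwise, by compactness, there is a $\kappa\in(0,1/n)$ with $|\langle e,y\rangle|^2<\kappa$ on $S$. For small $t>0$, consider the Hermitian form
\[
q_t(w)=|w|^2+t\big(\kappa|w|^2-|\langle w,e\rangle|^2\big).
\]
It is at least $1$ on the part of $E$ where $|\langle w,e\rangle|^2\leq\kappa|w|^2$. The closed part of $E$ where $|\langle w,e\rangle|^2\geq\kappa|w|^2$ misses $\overline\B$, so $q_t\geq(1-t)|w|^2\geq1$ there too when $t$ is small. But $\det q_t=(1+t\kappa)^{n-1}(1+t\kappa-t)<1$ for small $t$. The ellipsoid $\{q_t<1\}$ then contradicts maximality, and the claim follows.

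Choose $y_1,\ldots,y_n\in S$ by applying the claim at step $j$ to a unit vector orthogonal to $y_1,\ldots,y_{j-1}$. Set $\zeta_j=\langle w,y_j\rangle$. The linear map $w\mapsto\zeta$ has norm at most $\sqrt n$ and determinant at least $n^{-n/2}$ in absolute value, so $|w|\leq n^n|\zeta|$.

Let $I$ be the set of indices $j$ with $p+Ty_j\in V$. For $j\in I$ and $w\in\B$,
\[
v_p\geq-\log|y_j-w|=-\tfrac12\log(1-2\re\zeta_j+|w|^2)\geq\re\zeta_j-\tfrac12|w|^2.
\]
For $j\notin I$, we have $|Ty_j|=r=\|T\|_2$. Hence $T^*Ty_j=r^2y_j$ and $|\zeta_j|=|\langle Tw,Ty_j\rangle|/r^2\leq|Tw|/r$. Averaging these inequalities and using $v_p\geq0$, we get
\[
v_p+\frac{A|Tw|^2}{r^2}\geq\frac1n\sum_{j\in I}\max(\re\zeta_j,0)+\frac An\sum_{j\notin I}|\zeta_j|^2-\frac12|w|^2.
\]
Subtract a pluriharmonic function to define
\[
g=v_p+\frac{A|Tw|^2}{r^2}-\frac1n\sum_{j\in I}\re\Big(\frac{\zeta_j}2+A\zeta_j^2\Big).
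\]
If $|w|\leq\theta$, then $|\re\zeta_j|\leq1/(4A)$, and so
\[
\max(\re\zeta_j,0)-\re\Big(\frac{\zeta_j}2+A\zeta_j^2\Big)=\frac{|\re\zeta_j|}2-A(\re\zeta_j)^2+A(\im\zeta_j)^2\geq A|\zeta_j|^2.
\]
It follows that $g\geq(A/n)|\zeta|^2-|w|^2/2\geq|w|^2$. On the other hand, $v_p\leq-\log(1-|w|)$ because $p+T\B\subset W$. Thus
\[
|w|^2\leq g(w)\leq C_n|w|,\qquad|w|\leq\theta.
\]

Apply (F2) on $\theta\B$ with $\varphi=|w|^2/2+\theta^2/4$. We have $g>\varphi$ on the boundary, and $\{g<\varphi\}$ contains a ball whose radius depends only on $n$. Since $(dd^c\varphi)^n$ is a positive multiple of Lebesgue measure, depending only on $n$, we obtain $\int_{\theta\B}(dd^cg)^n\geq c_n$.
\end{proof}

It remains to combine the $v_p$ into one psh function of slow growth. We glue them by taking a maximum, as in Richberg's method~\cite{Ric}.

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
Let $\psi$ be the convex function with $\psi(t)=t^2$ for $|t|\leq\Lambda$ and $\psi(t)=2\Lambda|t|-\Lambda^2$ otherwise. Define
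\[
v(z)=\max_{p\in\cP}\Big\{v_p(z)+\frac K{r^2}\big(2p^\top\re z-|p|^2\big)\Big\}+\frac{2A}{r^2}\sum_{i=1}^n\psi(\re z_i).
\]
This function is continuous, psh, and periodic on $W$, so it defines a continuous psh function on $X$.

Let $z\in U_p$ and $p'\in\cP\setminus\{p\}$. Then $|\re z-p|<r$ and $|\re z-p'|>2r$. Since $2p^\top\re z-|p|^2=|\re z|^2-|\re z-p|^2$, the affine term for $p$ exceeds that for $p'$ by at least $3K$. By~\eqref{eq_K}, the maximum is attained at $p$. Also, $|\re z_i|\leq\Lambda/2+r\leq\Lambda$, and $2|\re z|^2-|z-p|^2$ is pluriharmonic. Therefore, on $U_p$, the function $v$ differs from $v_p+A|z-p|^2/r^2$ by a pluriharmonic function. Lemmas~\ref{lem_points}, \ref{lem_inject}, and~\ref{lem_mass} give
\begin{equation}\label{eq_mass_lower}
\int_X(dd^cv)^n\geq c_n(r/10)^n.
\end{equation}

For the growth of $v$, note that $|\re z_i|\leq\log(1+|Z|)$, $\|p\|_1\leq n\Lambda/2$, $\psi(t)\leq2\Lambda|t|$, and $r^2=\Lambda$. With the second part of Lemma~\ref{lem_growth}, this shows that $v\leq\beta\log(1+|Z|)+C$, where
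\[
\beta=4s+5+nK+4nA\leq C_n(s+\log\Lambda).
\]
The first part of that lemma and~\eqref{eq_mass_lower} now yield
\[
\Lambda^{n/2}\leq C_n(s+\log\Lambda)^n\,3^s.
\]
If $s>n\log\Lambda$, then $s$ already exceeds~\eqref{eq_lower}. Otherwise, taking logarithms gives $s\log3\geq\frac n2\log\Lambda-n\log\log\Lambda-C_n$, which is the claimed bound.
\end{proof}

\subsection{Deferred proofs of Section~\ref{sec_main}}

Both proofs use the following observation. If $|f|\leq1$ and $\|f-R\|_\infty\leq\epsilon'$, then $R/(1+\epsilon')$ takes values in $[-1,1]$ and is within $2\epsilon'$ of $f$.

\begin{proof}[Proof of Theorem~\ref{th_main}]
1. If $d>k$, we regard the at most $k$ affine functions entering the first layer as the inputs. They take values in $[-1,1]$ and can be absorbed into the first layer of $R$. We may therefore assume that $f\in\cN(n,k,M)$.

An arrangement of $k$ hyperplanes cuts a convex region of $\R^n$ into at most $\sum_{j\leq n}\binom kj\leq(k+1)^n$ full-dimensional parts. By induction on the layers, the cube is covered by at most $q=(k+1)^{nM}$ closed convex regions, on each of which every ReLU acts as the identity or as zero. The affine function obtained by making these replacements is bounded by $1$ on the whole cube, because $\|a\|_1+|b|\leq1$ at every node. Since $q\geq n+1$, we can apply Proposition~\ref{prop_pl} with tolerance $\epsilon/2$, repeating pieces if necessary. Rescaling the output completes the proof.

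2. The function $f_n$ in~\eqref{eq_hard} belongs to $\cN(d,k,M)$. Its first layer has $n$ nodes, the second layer averages them, and each further layer passes on this nonnegative value. Set the last $d-n$ inputs of $R$ to zero and apply Proposition~\ref{prop_lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_blocks}]
Let $b=\lfloor c\log(L_M)/k^3\rfloor$, where $c\in(0,1)$ is a small absolute constant. If $b=0$, the minimum in the statement is at least $c$, and the claim is the bound~\eqref{eq_old} of~\cite[Theorem~3]{BNT}.

Suppose that $b\geq1$. Reduce to $d\leq k$ as above, and split $f$ into $\lceil M/b\rceil$ blocks of at most $b$ layers. Each block maps a cube of dimension at most $k$ into another such cube and is $1$-Lipschitz in the maximum norm. Its outputs have their pieces in a list of length $q=(k+1)2^{kb}$. For small enough $c$, the additive term in Proposition~\ref{prop_pl} is $2^{\cO(k^3b)}\leq L_M$.

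Apply that proposition to each block with tolerance $\epsilon/(2M)$, and rescale. This gives rational networks of size $\cO(kL_M)$ that map into the appropriate cubes and have error at most $\epsilon/M$. Since the blocks are $1$-Lipschitz, the composition of these networks has error at most $\epsilon$. Its size is $\cO((1+M/b)kL_M)$, and $1/b=\cO(\min\{1,k^3/\log L_M\})$.
\end{proof}

\end{document}
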